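# Entry and return times of $L_2$Boosting in high-dimensional Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** $L_2$Boosting can repress a variable, keeping it out of the active set while others are selected repeatedly. We ask whether this can last forever when there are more variables than observations. We consider a fixed learning rate $0<\nu<1$ and a Gaussian linear model with $n$ observations, $p$ predictors with nonsingular correlation matrix $\Sigma$, and signal-to-noise ratio at most $\sqrt p$. Given $\varepsilon>0$, we assume $(n\|\Sigma\|)^C\le p\le e^{n/C}$ for a large constant $C=C(\nu,\varepsilon)$. Let $V_j$ be the variance inflation factor of variable $j$ given the other predictors and the response. With high probability, every variable with $V_j\log p\le n/C$ enters within $p^{(1+\varepsilon)V_j}$ steps. The exponent is optimal, up to $\varepsilon$, for independent noise variables when they make up most of the design. We also show that in the long run, after all but a fraction $\varepsilon$ of the steps, the selected variable stays away for at least $p^{1-\varepsilon}$ steps, and we determine the algorithm's convergence rate to within a factor $1\pm\varepsilon$.

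## 1. Introduction

Let $\mathbf y\in\mathbb R^n$ be a response and $\mathbf X=[\mathbf X_1,\dots,\mathbf X_p]$ a design matrix. We take the response and the columns to be centered, and the columns to have length one. $L_2$Boosting [Friedman (2001), Bühlmann (2006)] is matching pursuit [Mallat and Zhang (1993)] slowed by a learning rate $0<\nu<1$. Starting from the gradient $\mathbf g_1=\mathbf y$, its $m$th step is

$$k_m=\arg\max_k|\mathbf X_k^T\mathbf g_m|,\qquad \mathbf g_{m+1}=\mathbf g_m-\nu(\mathbf X_{k_m}^T\mathbf g_m)\mathbf X_{k_m}.\tag{1.1}$$

Ties go to the smallest index. A variable *enters* the active set when it is first selected.

Ehrlinger and Ishwaran (2012) calculated how long a descent along one coordinate lasts and drew two conclusions. For small $\nu$ the algorithm cycles among variables that it has already selected. Moreover, a desirable variable can be *repressed* by an active variable with which it is correlated. They remarked that the repressed variables in their example would enter if the run were continued.

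For a design of full column rank this must happen for almost every $\mathbf y$, because the algorithm converges to a least squares solution with no zero coefficient. Without full rank it can fail. Let $\mathbf X_1,\mathbf X_2$ be orthonormal and $\mathbf X_3=(\mathbf X_1-\mathbf X_2)/\sqrt2$. If $\mathbf X_1^T\mathbf y$ and $\mathbf X_2^T\mathbf y$ are positive, both gradient-correlations remain positive and the third variable never enters. What happens in a typical design with $p\gg n$? Least angle regression stops after at most $n-1$ variables [Efron et al. (2004)], and one might expect $L_2$Boosting also to settle on a small set and repress the rest for good.

We know of no earlier result that decides this. Freund, Grigas and Mazumder (2017) proved geometric convergence of the training error. Luo, Spindler and Kueck (2025) bounded how often variables are revisited, but their sparse eigenvalue conditions give no information once more than $n$ variables are active. A recent preprint [arXiv:2612.10720, Theorem 8.2] finds that signal variables are no longer selected once a noise variable has been. That is a statement about a limit $n,p\to\infty$ with $\nu=1$, whereas we take $\nu<1$ and follow one finite design for $p$ steps or more. Closest in spirit are Davis, Mallat and Avellaneda (1997). They treated the normalized residual of matching pursuit as a dynamical system, proved chaos for a particular low-dimensional dictionary, and proposed a stochastic model for the long-run behavior. We adopt their point of view.

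### 1.1. Outline and contributions

Before standardization, the data are assumed to be $n$ independent copies of

$$\mathbf z\sim N(\mathbf 0,\Sigma),\qquad y=\mathbf z^T\boldsymbol\beta+\sigma e,\qquad \boldsymbol\beta^T\Sigma\boldsymbol\beta\le\sigma^2\sqrt p.\tag{1.2}$$

Here $\Sigma$ is a nonsingular $p\times p$ correlation matrix, $p\ge2$, $\sigma>0$, and $e$ is an independent standard normal variable. Given $\nu$ and $\varepsilon>0$, we require

$$(n\|\Sigma\|)^C\le p\le e^{n/C},\tag{1.3}$$

where $\|\Sigma\|$ is the largest eigenvalue and $C=C(\nu,\varepsilon)$ is a large constant. This allows groups of highly correlated variables, and it allows the growth rates $p=\exp(n^\xi)$, $0<\xi<1$, considered by Bühlmann (2006).

Our main result is that repression is then temporary. Put

$$V_j=\frac1{\operatorname{Var}(z_j\mid \mathbf z_{-j},y)}=(\Sigma^{-1})_{jj}+\frac{\beta_j^2}{\sigma^2}\ge1.$$

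With high probability, every variable with $V_j\log p\le n/C$ enters within $p^{(1+\varepsilon)V_j}$ steps (Theorem 4 of Section 3). Section 4 shows that short cycles are rare and gives the convergence rate (Theorem 5). It also shows that the infinitesimal forward stagewise path takes up variables far more slowly (Theorem 6).

The difficulty is that the run eventually depends on nearly every column, so its steps cannot be treated as fresh random draws. Section 2 avoids this by fixing the design and estimating volumes of sets of responses. The proofs are collected in the Appendix.

## 2. Backward descent analysis

Centered vectors form a space of dimension $d=n-1$. In an orthonormal basis of this space, the centered data are $d$ independent copies of (1.2). We write $\mathbf Z_k\in\mathbb R^d$ for the unscaled columns, so that $\mathbf X_k=\mathbf Z_k/\|\mathbf Z_k\|$. Let

$$\alpha=\nu(2-\nu),\qquad c=\sqrt{2\log p/d}.$$

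We may assume $\varepsilon\le\alpha/2$. Positive constants $\delta,\zeta,\eta,1/C$ are chosen in this order, each sufficiently small in terms of $\nu$, $\varepsilon$ and its predecessors. We set $\gamma=\zeta^2/2$. Conditions (1.2) and (1.3) are in force throughout, so $n$ and $p$ are large and $c$ is small.

The selections depend only on the direction $\mathbf u_m=\mathbf g_m/\|\mathbf g_m\|$. Let $\rho_m^*=\mathbf X_{k_m}^T\mathbf u_m$ be the standardized gradient-correlation, and put $t_m=|\rho_m^*|/c$. From (1.1),

$$\|\mathbf g_{m+1}\|^2=(1-\alpha\rho_m^{*2})\|\mathbf g_m\|^2.\tag{2.1}$$

Since $1-\alpha=(1-\nu)^2$, it follows that

$$(1-\nu)|\rho_m^*|\le|\mathbf X_{k_m}^T\mathbf u_{m+1}|\le|\rho_m^*|.\tag{2.2}$$

Let $\mathbf w_m$ be the component of $\mathbf X_{k_m}$ orthogonal to $\mathbf u_{m+1}$. A step is undone by

$$\mathbf u_m=\theta_m\mathbf u_{m+1}+\nu\rho_m^*\mathbf w_m,\qquad \theta_m^2\le1-\nu^2\rho_m^{*2}(1-\rho_m^{*2}),\tag{2.3}$$

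where $\theta_m=\mathbf u_m^T\mathbf u_{m+1}$. Going backward therefore erodes the correlation with any given vector, unless the $\mathbf w_m$ lean toward that vector.

### 2.1. Regular designs

The following properties concern all directions at once, so they apply to directions that depend on the design.

**Definition 1.** A design is *regular* if, for every unit vector $\mathbf u$ and every $0\le t\le1$,

$$\max_k|\mathbf X_k^T\mathbf u|\ge(1-\eta)c,\qquad \#\{k:|\mathbf X_k^T\mathbf u|\ge tc\}\le p^{1-t^2+\eta}.\tag{2.4}$$

The set of *candidates* for $\mathbf u$ is

$$\mathcal C(\mathbf u)=\{k:|\mathbf X_k^T\mathbf u|\ge(1-\nu)(1-\eta)c\}.$$

In a regular design $t_m\ge1-\eta$, and (2.2) gives $k_m\in\mathcal C(\mathbf u_{m+1})$.

**Definition 2.** Unit vectors are *nearly orthogonal* if their pairwise inner products are at most $\delta$ in absolute value. Let $N_0=\lceil p^{1-\alpha}\rceil$. A design is *dispersed* if

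$$\sum_{i=1}^{N_0}|\mathcal C(\mathbf v_i)\cap S|\le p^{1-\varepsilon/2}$$

for all nearly orthogonal $\mathbf v_1,\dots,\mathbf v_{N_0}$ and every set $S$ of at most $2p^{1-\varepsilon}$ variables.

**Theorem 1.** *With probability at least $1-p^{-2}$, the design is regular and dispersed, and $\|\mathbf Z_k\|\le(1+\eta)\sqrt d$ for all $k$. On the same event, (2.4) continues to hold, with the same $p$ and $c$, after any one column is deleted.*

### 2.2. The cost of an atypical step

Sets of directions will be measured by the uniform probability on the sphere. For an invertible matrix $A$, the map $\mathbf u\mapsto A\mathbf u/\|A\mathbf u\|$ has Jacobian $|\det A|/\|A\mathbf u\|^d$. The Jacobian of step $m$ is therefore

$$(1-\nu)(1-\alpha\rho_m^{*2})^{-d/2}\ge(1-\nu)\,p^{\alpha t_m^2}.\tag{2.5}$$

Thus a step expands volume by at least about $p^\alpha$. By (2.4), a direction has at most about $p^\alpha$ candidates, and hence at most that many preimages. The two exponents agree. It follows that a property shared by only a small fraction of the candidates cannot hold at many steps, except on a very small set of responses.

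**Definition 3.** A *test* assigns to each step $m$ a unit vector $\mathbf v_m$ and a set $S_m$ of at most $p^{\alpha-\zeta}$ variables, both measurable functions of $\mathbf u_{m+1}$. Step $m$ is *atypical* if

$$t_m>1+\zeta,\quad\text{or}\quad|\mathbf v_m^T\mathbf w_m|>\zeta c,\quad\text{or}\quad k_m\in S_m.$$

An atypical step has *cost* $t_m^2$, and a typical step has cost zero. The total cost of the first $M$ steps is denoted by $\Gamma_M$.

Since $\mathbf u_{m+1}$ determines the rest of the run, a test may look arbitrarily far ahead.

**Theorem 2.** *For a regular design, every test and every $M\ge1$,*

$$\int p^{\gamma\Gamma_M}\,d\mathbf u_1\le p^{4\eta M}.$$

**Remark 1.** Summing inverse Jacobians over preimages is the transfer operator method for expanding maps [Lasota and Yorke (1973)]. Volume estimates are likewise a standard route to large deviations in dynamics [Young (1990)]. What is particular to our setting is the agreement of the two exponents. It allows us to proceed without knowing whether the map is ergodic.

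### 2.3. The gradient keeps finding new directions

Let

$$T=\Bigl\lceil\frac{8\log(2/\delta)}{\nu^2c^2}\Bigr\rceil,\qquad H=\lfloor e^{\eta d}\rfloor.$$

By (1.3), $d/(2\log p)\le T\le p^\eta$ and $H\ge p$.

**Definition 4.** Step $m$ is *flat* if $t_m\le1+\zeta$. It is *fresh* if it is flat and $|\mathbf u_m^T\mathbf u_l|\le\delta$ for every flat step $l$ with $m+2T\le l\le m+H$.

**Theorem 3.** *Let the design be regular and let $M\ge p$. Outside a set of directions $\mathbf u_1$ of measure at most $2p^{-\eta M}$, at least $(1-\varepsilon/8)M$ of the first $M$ steps are fresh.*

## 3. Repression is temporary

Theorem 3 does not by itself force a particular variable to enter, because avoiding one variable restricts the gradient very little. We combine it with an exact observation. Until $j$ enters, the run coincides with the run on the design with column $j$ deleted.

That second run does not use the part of $\mathbf Z_j$ that is independent of the other data. To stay out, $j$ must lose the competition at each of its many nearly orthogonal gradients, and the probability of this is much smaller than $1/p$.

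**Theorem 4.** *Let $0<\nu<1$ and $\varepsilon>0$, and assume (1.2) and (1.3). With probability at least $1-1/p$, every variable $j$ with $V_j\log p\le n/C$ is selected during the first $p^{(1+\varepsilon)V_j}$ steps.*

**Remark 2.** Suppose that at least half of the variables are independent of the other predictors and of the response. These noise variables have $V_j=1$, and the last of them cannot enter before step $p/2$. If $\log(n\|\Sigma\|)=o(\log p)$ and $\log p=o(n)$, the last noise variable therefore enters at step $p^{1+o(1)}$ in probability, for every fixed $0<\nu<1$.

### 3.1. Illustration: correlated groups

Ehrlinger and Ishwaran (2012) demonstrated repression on an example of Zou and Hastie (2005). It has three independent groups of five variables, with correlation $1/1.01$ within groups, coefficients equal to 3 before scaling, and $\sigma=15$. The remaining variables are independent noise.

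Let $n$ and the number of noise variables grow as in Remark 2. We have $\|\Sigma\|\le5$, and each grouped variable has

$$V_j=101\Bigl(1-\frac1{5.01}\Bigr)+\frac{9(1.01)}{225}<81.$$

With probability tending to one, all $p$ variables enter within polynomially many steps in $p$, although any $n-1$ of them would fit the response exactly. We do not claim that the exponent $V_j$ is sharp for correlated variables.

## 4. Return times

We next ask how soon a selected variable comes back. Let $W=\lfloor p^{1-\varepsilon}\rfloor$. Step $m$ has a *quick return* if $k_m\in\{k_{m+1},\dots,k_{m+W}\}$. During active set cycling, nearly every step has one.

**Theorem 5.** *Let $0<\nu<1$ and $\varepsilon>0$, and assume (1.2) and (1.3). With probability at least $1-1/p$, the following hold simultaneously for all $M\ge p$.*

(i) *At most $\varepsilon M$ of the first $M$ steps have a quick return.*

(ii) *The gradient satisfies*

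$$(1-\varepsilon)\,\nu(2-\nu)\frac{\log p}{n}\le\frac1M\log\frac{\|\mathbf y\|}{\|\mathbf g_{M+1}\|}\le(1+\varepsilon)\,\nu(2-\nu)\frac{\log p}{n}.$$

No condition on the $V_j$ is needed here. One variable accounts for at most $\lceil M/W\rceil$ of the steps without a quick return. Letting $M\to\infty$ shows that at least $(1-\varepsilon)W$ variables are selected infinitely often.

**Remark 3.** The left inequality in (ii) is the usual worst-case bound for matching pursuit, combined with (2.4). The right inequality is the new part. It says that the run never finds and keeps to a region where the greedy choice is substantially more effective.

**Remark 4.** Fix a regular, dispersed design. The proof bounds the measure of the directions that violate (i) or (ii) at step $M$ by $3p^{-\eta M}$. By the Borel–Cantelli lemma, both conclusions hold for all large $M$ for Lebesgue-almost every response.

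### 4.1. Comparison with the limiting path

The infinitesimal forward stagewise path $\mathrm{FS}_0$ is commonly used as a model of boosting with a small learning rate. Its residual is continuous and piecewise linear. On each piece, the predictor moves along the nonnegative least squares fit of the residual to the signed columns of maximal correlation [Efron et al. (2004); Hastie et al. (2007), Theorem 1].

**Theorem 6.** *For a regular design, every response and every $h\ge0$, the $\mathrm{FS}_0$ path uses at most $p^\varepsilon(1+\sqrt h)$ variables before its residual norm falls to $e^{-h}\|\mathbf y\|$.*

In the setting of Remark 2, $L_2$Boosting has with high probability selected every noise variable after $p^{1+\varepsilon}$ steps. By Theorem 5(ii), its residual norm then corresponds to some $h\le p^{1+\varepsilon}$. At the same residual norm, $\mathrm{FS}_0$ has used at most $p^{1/2+2\varepsilon}$ variables.

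## 5. Discussion

Cycling and repression arise naturally when the design is fixed and $\nu$ tends to zero. We have considered the opposite order, in which $\nu$ is fixed and the design is large. Each step then expands volume by a power of $p$, which keeps the gradient from settling near a small active set. Correlation can delay a variable, but under the conditions of Theorem 4 it cannot exclude it.

These times lie far beyond any stopping time useful for prediction, so running longer is not a practical cure for repression. The results show that, in this regime, it is the stopping rule that keeps the active set small.

Our argument does not cover $\nu=1$, or $p$ proportional to $n$ or to a small power of $n$. We also leave open whether every variable returns infinitely often, and how many variables the complete $\mathrm{FS}_0$ path uses.

## Appendix: Proofs

Write $L=\log p$ and $B=\|\Sigma\|$. We use the following standard facts.

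- If $F$ is a $1$-Lipschitz function of a Gaussian vector whose covariance has norm at most $B$, then $\operatorname{Var}F\le B$. Each tail of $F-\mathbb EF$ beyond $x\sqrt B$ has probability at most $e^{-x^2/2}$ [Boucheron, Lugosi and Massart (2013)].
- Translating a centered Gaussian vector does not increase its probability of lying in a symmetric convex set [Anderson (1955)].
- For jointly Gaussian standard normal variables, $\mathbb P(\max_i\xi_i\le x)$ does not decrease when their correlations increase [Slepian (1962)].

### Proof of Theorem 1

Except with probability $2pe^{-\eta^2d/64}$, every $\|\mathbf Z_k\|/\sqrt d$ lies within $\eta/4$ of one. Fix a net of the sphere with mesh $1/(2\sqrt d)$ and at most $(5\sqrt d)^d$ points. When the norms are as stated, replacing $\mathbf u$ by a nearest net point $\mathbf u'$ changes each $\mathbf Z_k^T\mathbf u$ by at most one.

*Regularity.* The vector $\mathbf Z^T\mathbf u'$ has law $N(\mathbf 0,\Sigma)$. For an integer $0\le s\le d$, the function

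$$F_s=\Bigl[\sum_k(|\mathbf Z_k^T\mathbf u'|-s)_+^2\Bigr]^{1/2}$$

is $1$-Lipschitz in this vector. With $\xi$ standard normal,

$$p\,\mathbb P(|\xi|\ge s+1)\le\mathbb EF_s^2\le pe^{-s^2/2}.$$

Except with probability $e^{-d^2/4}$, we have $|F_s-\mathbb EF_s|\le d\sqrt B$ for all $s$ and all net points.

The counting bound in (2.4) is trivial if $t^2\le\eta$. Otherwise take $s=\lfloor(1-\eta/4)t\sqrt{2L}\rfloor-2$, so that $s\ge0$ and $s^2/2\ge(t^2-2\eta/3)L$. Every counted variable has $|\mathbf Z_k^T\mathbf u'|\ge s+1$. Their number is therefore at most

$$F_s^2\le2p^{1-t^2+2\eta/3}+2Bd^2\le p^{1-t^2+\eta}.$$

For the other bound take $s=\lceil(1-\eta/2)\sqrt{2L}\rceil$. Then $\mathbb EF_s^2\ge p^{\eta/2}$, and

$$F_s\ge(p^{\eta/2}-B)^{1/2}-d\sqrt B>2\sqrt d.$$

Since $\|\mathbf Z_k\|\le2\sqrt d$, at least two columns have $|\mathbf Z_k^T\mathbf u'|>s$. Both satisfy $|\mathbf X_k^T\mathbf u|\ge(1-\eta)c$. This proves (2.4), even after a column is deleted.

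*Dispersion.* Let $D=\lceil p^{\varepsilon/4}\rceil$, $q=\lceil8/\varepsilon\rceil$ and $s=(1-\nu)(1-2\eta)\sqrt{2L}$. Fix $N\le N_0$ net points $\mathbf v_i'$ whose pairwise inner products are at most $2\delta$ in absolute value. Let $K$ be the set of $\mathbf z\in\mathbb R^d$ such that $|\mathbf z^T\mathbf v_i'|>s$ for fewer than $D$ indices $i$.

A signed sum of $q$ of the variables $\mathbf Z_k^T\mathbf v_i'$ has variance at most $q(1+2q\delta)$. Hence $q$ specified ones all exceed $s$ in absolute value with probability at most

$$2^q\exp\Bigl(-\frac{qs^2}{2(1+2q\delta)}\Bigr)\le\bigl(2p^{\alpha-1+4\eta+2q\delta}\bigr)^q.$$

Apply Markov's inequality to the number of such $q$-subsets, using $\binom Nq/\binom Dq\le(eN/D)^q$. This gives

$$\mathbb P(\mathbf Z_k\notin K)\le\bigl(4e\,p^{4\eta+2q\delta-\varepsilon/4}\bigr)^q\le1/p.$$

The function $F=[\sum_k\min\{1,\operatorname{dist}(\mathbf Z_k,K)\}^2]^{1/2}$ thus has mean at most one. It is $1$-Lipschitz in the Frobenius norm, so $F\le1+d\sqrt{BN}$ except with probability $e^{-Nd^2/2}$. Summing over $N$ and the at most $(5\sqrt d)^{dN}$ families of each size, this holds for all families except with probability $e^{-d^2/4}$.

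Now take any $N\le N_0$ nearly orthogonal vectors $\mathbf v_i$. Their nearest net points form a family as above. Define the *degree* of $k$ to be the number of $i$ with $k\in\mathcal C(\mathbf v_i)$. For each such $i$ we have $|\mathbf Z_k^T\mathbf v_i'|>s+1$. A variable of degree at least $D$ therefore has $\operatorname{dist}(\mathbf Z_k,K)\ge1$, and so

$$\#\{k:\text{degree}\ge D\}\le F^2\le p^\eta N.\tag{A.1}$$

Start with $N_0$ nearly orthogonal vectors and an integer $\Delta\ge D$. Retain each vector independently with probability $D/\Delta$. A variable of degree at least $\Delta$ keeps degree at least $D$ with probability at least $1/2$, because an integer mean of a binomial distribution is also a median. Taking expectations in (A.1) for the retained family shows that

$$\#\{k:\text{degree}\ge\Delta\}\le2p^\eta N_0D/\Delta$$

in the original family. If $|S|\le2p^{1-\varepsilon}$, the degrees in $S$ consequently sum to at most

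$$D|S|+2p^\eta N_0D\log N_0\le p^{1-\varepsilon/2},$$

where we used $\alpha\ge2\varepsilon$. By (1.3), the exceptional probabilities total at most $p^{-2}$. ∎

### Proof of Theorem 2

Fix a step $m$ and a value $\mathbf u'$ of $\mathbf u_{m+1}$. This fixes $\mathbf v_m$ and $S_m$. Each $k$ gives at most one preimage of $\mathbf u'$, and only candidates give any. We claim that

$$\sum_{\text{preimages}}\frac{p^{\gamma\cdot\text{cost}}}{\text{Jacobian}}\le p^{4\eta}.\tag{A.2}$$

Put $a=(1-\nu)(1-\eta)$ and $\omega=(1-\nu)^{-1}p^{-\alpha(1-\eta)^2}$. There are at most $p^{1-a^2+\eta}$ candidates. Since $a^2+\alpha(1-\eta)^2=(1-\eta)^2$,

$$\omega\,p^{1-a^2+\eta}\le(1-\nu)^{-1}p^{3\eta}.\tag{A.3}$$

By (2.5), a typical preimage contributes at most $\omega$ to (A.2). So does a preimage with $t_m>1+\zeta$, because $(\alpha-\gamma)(1+\zeta)^2\ge\alpha$. These two kinds together contribute at most the right side of (A.3).

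Each remaining preimage contributes at most $\omega p^{\zeta^2}$, since $\gamma(1+\zeta)^2\le\zeta^2$. Those with $k\in S_m$ contribute at most

$$\omega p^{\zeta^2+\alpha-\zeta}\le(1-\nu)^{-1}p^{2\eta}.$$

For the others, the component of $\mathbf v_m$ orthogonal to $\mathbf u'$ is nonzero. Let $\mathbf e$ be its direction. Then $|\mathbf X_k^T\mathbf u'|\ge ac$ and $|\mathbf X_k^T\mathbf e|>\zeta c$. Hence $\mathbf X_k$ has absolute inner product at least $c\sqrt{a^2+\zeta^2}$ with one of the two unit vectors

$$(a\mathbf u'\pm\zeta\mathbf e)/\sqrt{a^2+\zeta^2}.$$

As $a^2+\zeta^2\le1$, regularity allows at most $2p^{1-a^2-\zeta^2+\eta}$ such $k$. They contribute at most twice the right side of (A.3). The whole sum is at most $4(1-\nu)^{-1}p^{3\eta}$, which proves (A.2).

Changing variables on each region where a given $k$ is selected now gives, for every nonnegative measurable $\Psi$,

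$$\int p^{\gamma\cdot(\text{cost of step }m)}\,\Psi(\mathbf u_{m+1})\,d\mathbf u_m\le p^{4\eta}\int\Psi(\mathbf u')\,d\mathbf u'.$$

The costs of all later steps are functions of $\mathbf u_{m+1}$. Applying this inequality for $m=1,\dots,M$ proves the theorem. ∎

### Proof of Theorem 3

Divide the steps into consecutive blocks $I_1,I_2,\dots$ of length $T$, and let $b=\lceil M/T\rceil$. Call $I_i$ *spoiled* if it contains a flat step $m$ that is not fresh. There is then a flat step $l$ with

$$|\mathbf u_m^T\mathbf u_l|>\delta,\qquad 1\le l-(i+1)T\le H.$$

We first show that the test with vector $\mathbf v=\mathbf u_l$ and empty sets has cost greater than $\zeta T$ on $I_i\cup I_{i+1}$. Suppose not. For each step $r$ from $m$ to $(i+1)T$, (2.3) gives

$$|\mathbf v^T\mathbf u_r|\le|\theta_r|\,|\mathbf v^T\mathbf u_{r+1}|+t_rc\,|\mathbf v^T\mathbf w_r|.$$

At a typical step, $|\theta_r|\le e^{-\nu^2c^2/4}$ and the last term is at most $2\zeta c^2$.

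Because $l$ is flat, $|\mathbf v^T\mathbf X_k|\le(1+\zeta)c$ for every $k$. Together with (2.2), this gives $|\mathbf v^T\mathbf w_r|\le(1+\zeta+t_r)c$ at every step. At an atypical step, therefore, $|\theta_r|\le1$ and the last term is at most $3t_r^2c^2$.

There are between $T$ and $2T$ steps $r$, of which at most $2\zeta T\le T/2$ are atypical. Iterating gives

$$|\mathbf v^T\mathbf u_m|\le e^{-\nu^2c^2T/8}+7\zeta c^2T\le\frac\delta2+\frac{63\zeta\log(2/\delta)}{\nu^2}\le\delta,$$

a contradiction.

Now consider the following family of tests. Choose a parity, and for each $i\le b$ of that parity choose an offset $o_i\in\{1,\dots,H\}$. Use the vector $\mathbf u_{(i+1)T+o_i}$ on $I_i\cup I_{i+1}$, a fixed vector at all other steps, and empty sets throughout. Each choice is a test in the sense of Definition 3. There are at most $2H^b\le2p^{4\eta M}$ choices, and all the blocks involved end by step $2M$.

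By Theorem 2 and Markov's inequality, outside a set of measure $2p^{-\eta M}$ every one of these tests has $\Gamma_{2M}\le13\eta M/\gamma$. There are then at most $13\eta M/\gamma$ steps up to $M$ that are not flat. Choosing the offsets to match the steps $l$ above shows that each parity has at most $13\eta M/(\gamma\zeta T)$ spoiled blocks. The number of steps up to $M$ that are not fresh is thus at most

$$39\eta M/(\gamma\zeta)\le\varepsilon M/8.\qquad∎$$

### From volume to probability

Let $\mathcal E$ be the event $\|\mathbf Z\boldsymbol\beta\|^2\le2d\sigma^2\sqrt p$. By (1.2) and the chi-squared tail bound, $\mathbb P(\mathcal E^c)\le e^{-d/7}$.

Given $\mathbf Z$, the likelihood ratio of $\mathbf y$ with respect to $N(\mathbf 0,\sigma^2\mathbf I)$ has second moment $\exp(\|\mathbf Z\boldsymbol\beta\|^2/\sigma^2)$. Let $U$ be a set of directions, possibly depending on $\mathbf Z$, of measure at most $3p^{-\eta M}$ with $M\ge p$. On $\mathcal E$, the Cauchy–Schwarz inequality gives

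$$\mathbb P(\mathbf u_1\in U\mid\mathbf Z)\le(3p^{-\eta M})^{1/2}e^{d\sqrt p}\le e^{-M}.\tag{A.4}$$

### Proof of Theorem 4

Fix $j$ with $V_jL\le n/C$, and let $M=\lfloor p^{(1+\varepsilon)V_j}\rfloor$. Then $p\le M\le H$. Run the algorithm with column $j$ deleted, and let $\mathcal G_j$ be the event that at least half of its first $M$ steps are fresh. This event depends only on $(\mathbf Z_{-j},\mathbf y)$. By Theorem 3 and (A.4), the probability that $\mathcal G_j$ fails while $\mathcal E$ and the event of Theorem 1 hold is at most $e^{-p}$.

Condition on $(\mathbf Z_{-j},\mathbf y)$ in $\mathcal G_j$. Taking every $(2T)$th fresh step gives

$$N\ge M/(4T)\ge p^{(1+\varepsilon/2)V_j}$$

nearly orthogonal directions $\mathbf v_1,\dots,\mathbf v_N$, all from flat steps.

If the full run does not select $j$ in its first $M$ steps, the two runs agree up to that point. If also $\|\mathbf Z_j\|\le(1+\eta)\sqrt d$, the greedy rule forces

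$$\max_i|\mathbf Z_j^T\mathbf v_i|\le s,\qquad s=(1+\eta)(1+\zeta)\sqrt{2L}.\tag{A.5}$$

Conditionally, $\mathbf Z_j$ is Gaussian with covariance $V_j^{-1}\mathbf I$. By the inequalities of Anderson and Slepian, (A.5) has conditional probability at most

$$\mathbb P\Bigl(\sqrt\delta\,\xi_0+\sqrt{1-\delta}\max_{1\le i\le N}\xi_i\le s\sqrt{V_j}\Bigr),$$

where $\xi_0,\dots,\xi_N$ are independent standard normal variables.

We have $\mathbb P(\xi_0<-\sqrt{6L})\le p^{-3}$. If $\xi_0\ge-\sqrt{6L}$, the displayed event implies

$$\max_{1\le i\le N}\xi_i\le\frac{s\sqrt{V_j}+\sqrt{6\delta L}}{\sqrt{1-\delta}}\le\sqrt{2(1+\varepsilon/4)V_jL}.$$

Each $\xi_i$ exceeds the last quantity with probability at least $p^{-(1+\varepsilon/3)V_j}$. The probability that none does is therefore at most $\exp(-p^{\varepsilon/6})\le p^{-3}$.

A union bound over $j$ gives a total failure probability of at most

$$p^{-2}+e^{-d/7}+p(e^{-p}+2p^{-3})\le1/p.\qquad∎$$

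### Proof of Theorem 5

Fix a regular, dispersed design and $M\ge p$. The set

$$Q_m=\{k_{m+1},\dots,k_{m+W}\}\cap\mathcal C(\mathbf u_{m+1})$$

is a function of $\mathbf u_{m+1}$. Step $m$ has a quick return exactly when $k_m\in Q_m$. Call step $m$ *crowded* if $|Q_m|>p^{\alpha-\zeta}$.

Use the test with a fixed vector, with $S_m=Q_m$ at uncrowded steps, and with $S_m$ empty at crowded steps. By Theorems 2 and 3, outside a set of measure $3p^{-\eta M}$ we have

$$\Gamma_M\le5\eta M/\gamma,\tag{A.6}$$

and at most $\varepsilon M/8$ of the first $M$ steps are not fresh. We deduce (i) and (ii) from these two facts.

(i) An uncrowded step with a quick return is atypical. By (A.6), there are at most $10\eta M/\gamma$ such steps.

Over $W$ consecutive values of $m$, all the sets $Q_m$ lie in one set $S$ with $|S|\le2W$. Suppose that $2TN_0$ of these steps $m$ were crowded with $m+1$ fresh. Taking every $(2T)$th one would give $N_0$ nearly orthogonal directions $\mathbf u_{m+1}$ with

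$$\sum|\mathcal C(\mathbf u_{m+1})\cap S|>N_0p^{\alpha-\zeta}\ge p^{1-\varepsilon/2},$$

contrary to dispersion. The number of steps with a quick return is therefore at most

$$\frac{10\eta M}\gamma+\Bigl(\frac{\varepsilon M}8+1\Bigr)+2TN_0\Bigl\lceil\frac MW\Bigr\rceil\le\varepsilon M,$$

since $T\le p^\eta$ and $N_0\le2p^{1-2\varepsilon}$.

(ii) By (2.1),

$$\log\frac{\|\mathbf y\|}{\|\mathbf g_{M+1}\|}=-\frac12\sum_{m=1}^M\log(1-\alpha c^2t_m^2).$$

Use $x\le-\log(1-x)\le x/(1-x)$. Since every $t_m\ge1-\eta$, the right side is at least $(1-\eta)^2\alpha ML/d$. Treating the flat steps separately and applying (A.6) to the others shows that it is at most

$$\frac{\alpha ML}d\Bigl[\frac{(1+\zeta)^2}{1-2c^2}+\frac{5\eta}{\gamma(1-\alpha)}\Bigr].$$

These bounds give (ii).

Finally, by Theorem 1 and (A.4), the probability that (i) or (ii) fails for some $M\ge p$ is at most $p^{-2}+e^{-d/7}+\sum_{M\ge p}e^{-M}\le1/p$. ∎

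### Proof of Theorem 6

Parameterize a linear piece so that $\dot{\mathbf g}=-\mathbf a$, where $\mathbf a$ is a convex combination of signed columns having the maximal gradient-correlation $\ell$. The columns in its support have equal inner products with $\mathbf a$ and remain maximal on the piece. Thus $\mathbf a^T\mathbf g=\ell$ and $\dot\ell=-\|\mathbf a\|^2$.

Put $\mathbf u=\mathbf g/\|\mathbf g\|$, $\rho=\ell/\|\mathbf g\|$ and $\tau=\log(\|\mathbf y\|/\|\mathbf g\|)$. Differentiation gives

$$\dot\tau=\frac\rho{\|\mathbf g\|},\qquad\|\dot{\mathbf u}\|^2=\frac{\|\mathbf a\|^2-\rho^2}{\|\mathbf g\|^2},\qquad\frac{\dot\rho}\rho=-\frac{\|\mathbf a\|^2-\rho^2}{\rho\|\mathbf g\|}.$$

Hence $\|d\mathbf u/d\tau\|^2=-d\log\rho/d\tau$. Regularity gives $c/2\le\rho\le1$. By the Cauchy–Schwarz inequality, the curve traced by $\mathbf u$ for $0\le\tau\le h$ has length at most $\sqrt{h\log(2/c)}$.

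Cut this curve into arcs of length at most $\eta c$. A variable used on an arc has absolute inner product at least $(1-2\eta)c$ with the arc's first point. By (2.4), there are at most $p^{5\eta}$ such variables for each arc. The total is at most

$$p^{5\eta}\Bigl(1+\frac{\sqrt{h\log(2/c)}}{\eta c}\Bigr)\le p^\varepsilon(1+\sqrt h).\qquad∎$$
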